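# The Price of Handedness in Rigid Motion Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid motion synchronization asks for $n$ poses in $\mathrm{SE}(d)$ from noisy comparisons. The anchored spectral estimator of Zhao, Liu and Yue uses an anchor to remove a reflection ambiguity from its eigenvectors. We show that this ambiguity also sets a limit for all estimators. Suppose that $d\ge3$ is fixed, that the translations have norm at most $M$, and that all ordered pairs are compared under independent Gaussian noise of known levels $\sigma_1$ (rotations) and $\sigma_2$ (translations). We identify an exact threshold $\sigma_*\asymp\sqrt{n/d}$. If $\sigma_1/\sigma_*$ stays below a constant smaller than one, the minimax uniform translation error has order $\min\{M,\sigma_2\sqrt{\log n/n}\}$. If it stays above a constant larger than one, the order jumps to $\min\{M,\sigma_2n^{-1/(2d)}\}$. The slow rate comes from confusing a configuration with its mirror image: up to reflection, the error $O(\sigma_2(\log n/n)^{1/4})$ is always attainable. The estimators that attain these rates are not claimed to run in polynomial time.

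**Index Terms:** Special Euclidean group synchronization, Minimax lower bound, Reflection ambiguity, Phase transition

## 1. Introduction

The pose of a camera, scanner or robot is an element of the special Euclidean group $\mathrm{SE}(d)$. In mapping, point-set registration and network localization, one measures the relative poses $G_i^{*-1}G_j^*$ and wants the poses $G_1^*,\dots,G_n^*$ in a common frame. This is rigid motion synchronization, or SE-Sync. The available methods include semidefinite relaxations [2], spectral estimators [1, 3, 4] and non-convex iterations [5].

Relaxing the rotation constraints enlarges the symmetry of the problem from $\mathrm{SO}(d)$ to $\mathrm O(d)$, so a relaxed solution may describe a mirror image of the scene. Zhao, Liu and Yue [1] address this with the anchored spectral estimator (ASE), which rounds each eigenvector block relative to the first. Under a condition that forces $\sigma_1\lesssim\sqrt n/(\sqrt d+\sqrt{\log n})$, they obtain a uniform error bound that decays like $\sqrt{\log n/n}$.

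Their bound on the translation error grows linearly in $\sigma_1$. This raises two questions. How does the best possible translation error depend on the rotation noise? And when the shape of the scene can be recovered, can some better anchoring rule always recover its handedness?

### 1.1. Contributions

We answer both questions in the Gaussian model of [1], with known noise levels and $d\ge3$.

- First, for fixed $d$, we construct two mirror-image instances that no test can reliably distinguish once $\sigma_1\ge(1+\eta)\sigma_*$, for any fixed $\eta>0$. They force a translation error of order $\min\{M,\sigma_2n^{-1/(2d)}\}$, and we prove a matching upper bound. In particular, the shape can be consistently estimable while its handedness is not.
- Second, for fixed $d$ and $\sigma_1\le(1-\eta)\sigma_*$, we show that the minimax error has order $\min\{M,\sigma_2\sqrt{\log n/n}\}$. Outside a window around $\sigma_*$, the optimal rate therefore depends on $\sigma_1$ only through one jump. In $\mathbb R^3$, the exponent of $n$ jumps from $-1/2$ to $-1/6$.
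- Third, we give a lower bound with explicit constants for growing dimension. If $d\gtrsim\log n$, $\sigma_1\gtrsim\sqrt{n/d}$ and $M\ge\sigma_2\sqrt d$, the minimax error is at least a constant times $\sigma_2$.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $s_{\min}$ for the least singular value. The standard basis vectors are $e_j$, and $F=\operatorname{diag}(1,\dots,1,-1)$. The letters $W,w,Z,z$ denote standard Gaussian arrays, and $\nu$ is the standard Gaussian measure. Total variation, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $\mathrm I$. The constants $c,C,n_0$, and those hidden in $O(\cdot)$, depend only on $d$ and $\eta$ and may change from line to line.

## 2. A Mirror Construction for SE-Sync

### 2.1. SE-Sync and Its Minimax Error

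The ground truth consists of rotations $R_i^*\in\mathrm{SO}(d)$ and translations $T^*=(t_1^*,\dots,t_n^*)\in\mathbb R^{d\times n}$. We assume $\sum_it_i^*=0$ and $\max_i\|t_i^*\|\le M$, where $M\in(0,\infty]$. For all ordered pairs $i\ne j$ we observe
$$S_{ij}=R_i^*R_j^{*\top}+\sigma_1W_{ij},\qquad s_{ij}=R_i^*(t_j^*-t_i^*)+\sigma_2w_{ij},\tag{2.1}$$
with all noise terms independent and $\sigma_1,\sigma_2>0$ known.

The uniform translation error is the pseudometric
$$\ell(\hat T,T)=\min_{Q\in\mathrm{SO}(d),\,b\in\mathbb R^d}\ \max_i\|\hat t_i-Qt_i-b\|.$$
It is at most $\min_{G\in\mathrm{SE}(d)}\max_i\|\hat G_i-GG_i^*\|_{\mathrm F}$, so our lower bounds also apply to the full pose error. (Theorem 3.1 of [1] prints the minimum inside the maximum. Its proof uses one alignment for all $i$, and we follow that reading.)

The *minimax error* $r_n$ is the infimum of all $r$ for which some estimator, possibly randomized, satisfies $\ell(\hat T,T^*)\le r$ with probability at least $2/3$ for every ground truth. Allowing $Q\in\mathrm O(d)$ defines $\ell^{\mathrm O}$ and $r_n^{\mathrm O}$.

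Put $\lambda=2n/\sigma_1^2$. The differences $S_{ij}-S_{ji}^\top$ are pure noise, so the rotation comparisons are equivalent to
$$X_{ij}=\frac{S_{ij}+S_{ji}^\top}{\sqrt2\,\sigma_1}=\sqrt{\lambda/n}\,R_i^*R_j^{*\top}+Z_{ij}\quad(i<j),\qquad X_{ji}=X_{ij}^\top.\tag{2.2}$$
For $U$ uniform on $\mathrm{SO}(d)$ and $\Gamma\succeq0$, let $\psi(\Gamma)=\mathrm{KL}(\operatorname{law}(U\Gamma^{1/2}+Z)\,\|\,\nu)$. The threshold is defined by
$$\lambda_d=\inf_{\gamma>0}\frac{d\gamma^2}{4\psi(\gamma I_d)},\qquad \sigma_*=\sqrt{2n/\lambda_d}.$$
Lemma A.1 shows that $\sqrt{2n/d}\le\sigma_*\le4\sqrt{n/(d-2)}$.

### 2.2. The Mirror Pair

Let $n>d$ and $\epsilon>0$. Set $t_i=\epsilon\sigma_2e_i$ for $i\le d$ and $t_i=0$ for $i>d$. This describes a scanner that turns on a tripod and is displaced for only $d$ of its scans. Centering $T$ does not change the comparisons and keeps all norms at most $\epsilon\sigma_2$.

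Define the groups $\mathcal G_i=\{U\in\mathrm O(d):Ut_i=t_i\}$. Let $\mathbb P_\pm$ be the law of the comparisons (2.1) generated by $(R_i,t_i)$, where the $R_i$ are independent and uniform on $\{U\in\mathcal G_i:\det U=\pm1\}$.

The law $\mathbb P_+$ is a mixture of valid instances with translations $T$. Replacing $(R_i,t_i)$ by $(R_iF,Ft_i)$ changes no comparison. Hence $\mathbb P_-$ is a mixture of valid instances with translations $FT$.

Suppose that $\|Ft_i-Qt_i-b\|\le r$ for all $i$, with $Q\in\mathrm{SO}(d)$. Then $\|b\|\le r$, and so $\epsilon\sigma_2\|F-Q\|_{\mathrm F}\le2r\sqrt d$. Since $Q^\top F$ has the eigenvalue $-1$, we have $\|F-Q\|_{\mathrm F}\ge2$. Thus $\ell(FT,T)\ge\epsilon\sigma_2/\sqrt d$. An estimator with error below half this distance yields a test between the two laws. Therefore
$$\epsilon\sigma_2\le M\ \text{ and }\ \mathrm{TV}(\mathbb P_+,\mathbb P_-)<\tfrac13\quad\Longrightarrow\quad r_n\ge\frac{\epsilon\sigma_2}{2\sqrt d}.\tag{2.3}$$

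### 2.3. Other Lower Bounds

For rotations alone, Cramér–Rao bounds appear in [6]. The exact minimax squared error at high signal-to-noise ratio is found in [7], and a spectral method attains it [8]. The regime $\sigma_1\asymp\sqrt n$ is studied by second moments in [9]. Yang, Wee and Fan [10] compute the limiting mutual information in that regime, and we use their theorem. None of these works involves translations.

Without rotation comparisons, (2.1) resembles the generalized Procrustes problem. Pumir, Singer and Boumal [11] obtain optimal rates for well-conditioned point clouds modulo $\mathrm O(d)$ by averaging Gram matrices, and we borrow that statistic. For independent samples under a group action, the sample complexity is governed by the lowest degree of a separating invariant [12]. Mirror images are first separated by determinants, which have degree $d$, so this principle suggests the exponent $1/(2d)$.

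In SE-Sync, however, the $n(n-1)$ rotation comparisons couple all the views, and the bounds for independent samples do not apply. We show that these comparisons leave the exponent unchanged all the way down to $\sigma_*$. We also prove matching upper bounds with no conditioning assumption on the configuration.

## 3. Estimation Error Bounds

Our main result determines $r_n$ on both sides of the threshold.

**Theorem 3.1.** *Fix $d\ge3$ and $\eta\in(0,1)$. There exist $c,C,n_0>0$ such that the following hold for all $n\ge n_0$, $M\in(0,\infty]$ and $\sigma_2>0$.*

*(a) If $\sigma_1\ge(1+\eta)\sigma_*$, then*
$$c\min\{M,\sigma_2n^{-1/(2d)}\}\le r_n\le C\min\{M,\sigma_2n^{-1/(2d)}\}.$$

*(b) If $\sigma_1\le(1-\eta)\sigma_*$, then*
$$c\min\{M,\sigma_2\sqrt{\log n/n}\}\le r_n\le C\min\{M,\sigma_2\sqrt{\log n/n}\}.$$

*(c) For every $\sigma_1$, we have $r_n^{\mathrm O}\le C\sigma_2(\log n/n)^{1/4}$.*

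The same mirror pair gives a bound that is explicit in the dimension.

**Theorem 3.2.** *Let $n>d\ge3$ and $\eta\in(0,1/2)$. Suppose that*
$$d-1\ge\frac{4\log(4n)}{\eta^2},\qquad\sigma_1^2\ge\frac{2n}{(1-2\eta)(d-1)},\qquad M\ge\sigma_2\sqrt d.$$
*Then $r_n\ge\sigma_2\sqrt\eta/3$.*

### 3.1. Proof Outline

Theorem 3.1 rests on three lemmas, in which $d\ge3$ is fixed and $n\ge n_0$. The first is the main step.

**Lemma 3.1.** *If $\sigma_1\ge(1+\eta)\sigma_*$ and $\epsilon\le n^{-1/(2d)}$, then*
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le C\big(n\epsilon^{2d}+n^{-1/(2d)}\big).$$

Comparing each law with one in which the displaced points are invisible would not work, because Gram matrices detect those points once $\epsilon\gg n^{-1/4}$. We instead compare both laws with a model in which each pose has its own random handedness. A symmetry turns the relative entropy into a mutual information, which is at most a sum over single poses. An undisplaced pose contributes at most $C(\epsilon^{2d}+\mathbb E\|q\|_{\mathrm F}^d)$, where $q$ is the overlap of two posterior samples of the other poses. We control $q$ at two scales, in the spirit of [13], with a second-moment bound as in [9] at the finer scale.

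The second lemma recovers the shape from Gram matrices. It then selects $d+1$ anchors and lets all other poses vote on their orientation.

**Lemma 3.2.** *There is an estimator, using only the translation comparisons, such that for every ground truth and every $K\ge1$,*
$$\ell^{\mathrm O}(\hat T,T^*)\le C\sigma_2(\log n/n)^{1/4}\quad\text{and}\quad\ell(\hat T,T^*)\le CK\sigma_2n^{-1/(2d)}$$
*with probability at least $1-C(K^{-2d}+n^{-1})$.*

The third lemma shows that weakly correlated rotation estimates already give the fast rate.

**Lemma 3.3.** *If $\sigma_1\le(1-\eta)\sigma_*$, some estimator satisfies $\ell(\hat T,T^*)\le C\sigma_2\sqrt{\log n/n}$ with probability $1-o(1)$, uniformly over ground truths. For every $\sigma_1$, we have $r_n\ge c\min\{M,\sigma_2\sqrt{\log n/n}\}$.*

The lower bound in Theorem 3.1(a) follows from Lemma 3.1 and (2.3), with $\epsilon=\min\{M/\sigma_2,c\,n^{-1/(2d)}\}$ and $c$ small. The other bounds follow from Lemma 3.2 with a large constant $K$, from Lemma 3.3, and from the estimator $\hat T=0$, whose error is at most $M$.

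## 4. Comparison with the Guarantee for ASE

For fixed $d$ and large $n$, the noise condition of [1] lies inside case (b) of Theorem 3.1. The translation bound in [1, Lemma 3.3] has order
$$M(M^2+1)^2(\sigma_1+M\sigma_2+\sigma_2^2)\sqrt{\log n/n}.$$
We read it for $M\ge1$. Some such restriction is needed, since for $\sigma_1=\sigma_2=1$ and $M=n^{-1/4}$ it would contradict Lemma 3.3.

No estimator can improve the factor $\sqrt{\log n/n}$. With a different estimator, the prefactor can be reduced to $\sigma_2$, and the noise condition can be relaxed to $\sigma_1\le(1-\eta)\sigma_*$. By case (a), the improved bound cannot be extended past $\sigma_*$. Table 1 summarizes the three-dimensional case.

| Rotation noise | Alignment | Minimax error (capped at 1) | Consistent estimation |
|---|---|---|---|
| $\sigma_1\le(1-\eta)\sigma_*$ | rigid motion | $\asymp\sigma_2(\log n/n)^{1/2}$ | iff $\sigma_2=o((n/\log n)^{1/2})$ |
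| $\sigma_1\ge(1+\eta)\sigma_*$ | rigid motion | $\asymp\sigma_2n^{-1/6}$ | iff $\sigma_2=o(n^{1/6})$ |
| arbitrary | any isometry | $\lesssim\sigma_2(\log n/n)^{1/4}$ | if $\sigma_2=o((n/\log n)^{1/4})$ |

*Table 1. Uniform translation error for $d=3$ and $M=1$.*

For example, take $\sigma_2=n^{1/5}$, a translation noise level that [1] allows. At $\sigma_1=0.99\sigma_*$, the optimal error has order $n^{-3/10}\sqrt{\log n}$. At $\sigma_1=1.01\sigma_*$, the shape is still recovered with vanishing error. Yet Lemma 3.1 with $\epsilon=n^{-1/5}$ shows that no rule determines the handedness of the mirror pair asymptotically better than a coin toss.

## 5. Conclusions

The reflection ambiguity that motivates ASE also limits every other estimator. For fixed $d\ge3$, it makes the minimax translation error jump at the rotation noise level $\sigma_*$. This is a worst-case statement, and well-spread configurations may be easier. We have not treated the window $\sigma_1=(1+o(1))\sigma_*$, nor the case $d=2$, where determinants and Gram matrices have the same degree. We also leave open whether the fast rate is attainable in polynomial time up to $\sigma_*$.

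## Appendix

By rescaling the translations, we assume $\sigma_2=1$. We use two standard reductions. First, $\sigma_1$ can be increased by adding noise. Second, a Gaussian observation $x$ with noise variance $\sigma^2$ can be split into
$$x+\sigma\sqrt{(1-p)/p}\,z\quad\text{and}\quad x-\sigma\sqrt{p/(1-p)}\,z,$$
where $z$ is fresh noise and $0<p<1$. These are independent observations with noise variances $\sigma^2/p$ and $\sigma^2/(1-p)$.

### A.1. The Rotation Threshold

Consider (2.2) with fixed $\lambda$ and independent uniform $R_i^*\in\mathrm{SO}(d)$. Let $\tilde R$ be a sample from the posterior given $X$, and put
$$H=\frac1n\sum_i\tilde R_i^\top R_i^*,\qquad\Psi_\lambda(q)=\psi(\lambda q)-\frac\lambda4\|q\|_{\mathrm F}^2,\qquad f(\lambda)=\max_{q\succeq0}\Psi_\lambda(q).$$
The function $\Psi_\lambda$ is continuous, and the maximum exists because $\psi(\Gamma)\le\frac12\operatorname{Tr}\Gamma$. We use three facts from [10, Theorem 3.1(a,b) and Corollary 2.3].

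- **(Y1)** $n^{-1}\mathrm{KL}(\operatorname{law}(X)\|\nu)\to f(\lambda)$. This is stated there for $\mathrm I(R^*;X)$, which equals $\lambda d(n-1)/4$ minus this relative entropy.
- **(Y2)** For almost every $\lambda$, all maximizers of $\Psi_\lambda$ have the same Frobenius norm.
- **(Y3)** $\Psi_\lambda((H^\top H)^{1/2})\to f(\lambda)$ in probability.

**Lemma A.1.** *We have $(d-2)/8\le\lambda_d\le d$ and $f(\lambda_d)=0$. For almost every $\lambda>\lambda_d$, there is $\alpha>0$ such that $HH^\top\to\alpha^2I_d$ in probability.*

*Proof.* Gaussian laws maximize entropy for a given second moment, so
$$\psi(\gamma I_d)\ge\tfrac{d^2}2\big(\gamma/d-\log(1+\gamma/d)\big)=\gamma^2/4+O(\gamma^3).$$
Hence $\lambda_d\le d$. The log-Sobolev inequality on $\mathrm{SO}(d)$ [14, Ch. 5] gives $\log\mathbb Ee^{h(U)}\le2L^2/(d-2)$ for centered $L$-Lipschitz $h$. Since $\mathrm{KL}\le\log(1+\chi^2)$, we get
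$$\psi(\gamma I_d)\le\log\mathbb Ee^{\gamma\operatorname{Tr}U}\le2d\gamma^2/(d-2).$$
Hence $\lambda_d\ge(d-2)/8$.

The function $\Psi_\lambda$ is invariant under orthogonal conjugation, so it suffices to study diagonal matrices. We identify them with vectors $a\ge0$. Then $\psi(a)=\frac12\sum_ka_k-\mathcal I(a)$, where $\mathcal I(a)$ is the mutual information between $U$ and $(\sqrt{a_k}\,Ue_k+z_k)_{k\le d}$.

Take observations $\xi_1,\xi_2,\xi_3$ of this form, independent given $U$, with parameters $a\wedge b$, $(a-b)_+$ and $(b-a)_+$. Parameters add when observations are combined. Thus the inequality $\mathrm I(U;\xi_3\mid\xi_1,\xi_2)\le\mathrm I(U;\xi_3\mid\xi_1)$ reads
$$\mathcal I(a\vee b)-\mathcal I(a)\le\mathcal I(b)-\mathcal I(a\wedge b).$$
It follows that $\Psi_\lambda(a\vee b)+\Psi_\lambda(a\wedge b)\ge\Psi_\lambda(a)+\Psi_\lambda(b)$. So the entrywise maximum of two maximizers is a maximizer.

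Applying this to the permutations of a maximizer $a$ shows that $(\max_ka_k)I_d$ is a maximizer. Therefore
$$f(\lambda)=\max_{\gamma\ge0}\big\{\psi(\gamma I_d)-d\gamma^2/(4\lambda)\big\},$$
which is zero for $\lambda\le\lambda_d$ and positive for $\lambda>\lambda_d$. If $\lambda>\lambda_d$ satisfies (Y2), equality of norms forces a unique maximizer $\alpha I_d$, with $\alpha>0$. Since $\|H\|\le1$, the last claim follows from (Y3) and compactness. ∎

### A.2. Proof of Lemma 3.1

By data processing, we may assume $\sigma_1=(1+\eta)\sigma_*$. With $\theta=1+\eta$, this means $\theta^2\lambda=\lambda_d$. In particular, $\lambda<d$.

#### A.2.1. Reduction to One Pose

Let $Y_i=\epsilon R_i+Z_i$. Since $R_it_i=t_i$, the translation comparisons can be generated from $Y$. Set $s_{ij}=Y_ie_j-t_i$ for $j\le d$, and $s_{ij}=-t_i+w_{ij}$ with fresh noise for $j>d$. It therefore suffices to study $(X,Y)$.

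For $D\in\{\pm1\}^n$, let $P_D$ be the law of $(X,Y)$ when the $R_i$ are independent and uniform on $\{U\in\mathcal G_i:\det U=D_i\}$. Let $\bar P=2^{-n}\sum_DP_D$. For $g_i\in\mathcal G_i$, consider the bijection
$$X_{ij}\mapsto g_iX_{ij}g_j^\top,\qquad Y_i\mapsto g_iY_i.\tag{A.1}$$
It carries $P_D$ to $P_{D'}$, where $D_i'=D_i\det g_i$, and it preserves $\bar P$. Hence $\mathrm{KL}(P_D\|\bar P)$ is the same for all $D$, and so it equals $\mathrm I(D;X,Y)$ for uniform $D$. Pinsker's inequality, the chain rule and the independence of the $D_i$ give
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le2\,\mathrm I(D;X,Y)\le2\sum_i\mathrm I_i,\qquad\mathrm I_i=\mathrm I\big(D_i;X,Y\mid(D_j)_{j\ne i}\big).\tag{A.2}$$

Fix $i$. By (A.1), we may compute $\mathrm I_i$ with $D_j=1$ for all $j\ne i$. Let $\xi$ collect the observations that do not involve $i$. Let $(R_j)_{j\ne i}$ and $(R_j')_{j\ne i}$ be independent samples from the posterior given $\xi$, and put
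$$q=\frac1n\sum_{j\ne i}R_j^\top R_j'.$$

**Lemma A.2.** $\mathbb E\|q\|_{\mathrm F}^d\le C(\epsilon^2+n^{-1/2})^d$.

We prove this in Section A.2.2. The observations involving $i$ are $y=x+z$, where
$$x=\big(\epsilon R_i,\ (\sqrt{\lambda/n}\,R_iR_j^\top)_{j\ne i}\big),\qquad\|x\|^2\le d(1+\lambda).$$
Let $\mathbb E_\xi$ average over the posterior of $(R_j)_{j\ne i}$ and an independent uniform $R_i\in\mathcal G_i$. Define
$$L_0(y)=\mathbb E_\xi\,e^{\langle x,y\rangle-\|x\|^2/2},\qquad L_1(y)=\mathbb E_\xi\big[\det(R_i)\,e^{\langle x,y\rangle-\|x\|^2/2}\big].$$
The sign $D_i$ is independent of $\xi$. Given $\xi$ and $D_i=\pm1$, the vector $y$ has $\nu$-density $L_0\pm L_1$. Since $\mathrm{KL}\le\chi^2$,
$$\mathrm I_i\le\mathbb E\int L_1^2/L_0\,d\nu.\tag{A.3}$$

For two independent copies $x,x'$ under $\mathbb E_\xi$, we have $\langle x,x'\rangle=\langle U,\epsilon^2I_d+\lambda q\rangle$. Here $U=R_i^\top R_i'$ is uniform on $\mathcal G_i$ and independent of $q$. Gaussian integration gives
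$$\mathbb E\int L_1^2\,d\nu=\mathbb E\,h_i(\epsilon^2I_d+\lambda q),\qquad h_i(A)=\mathbb E_U\big[\det(U)e^{\langle U,A\rangle}\big].\tag{A.4}$$
The argument of $h_i$ is bounded, because $\|q\|\le1$.

Suppose $i>d$, so that $\mathcal G_i=\mathrm O(d)$. A monomial of degree less than $d$ in the entries of $U$ misses some column. Negating that column shows that the monomial is orthogonal to $\det U$. Taylor's theorem then gives $|h_i(A)|\le C\|A\|_{\mathrm F}^d$ for bounded $A$. Also $\mathbb E_\xi x=0$, so Jensen's inequality gives $L_0\ge e^{-d(1+\lambda)/2}$. By (A.3), (A.4) and Lemma A.2,
$$\mathrm I_i\le C(\epsilon^{2d}+n^{-d/2}).$$

Suppose $i\le d$. Then $h_i(0)=0$, so $|h_i(A)|\le C\|A\|_{\mathrm F}$ for bounded $A$. Using $|L_1|\le L_0$ in (A.3), we obtain
$$\mathrm I_i\le\Big(\mathbb E\int L_1^2\,d\nu\Big)^{1/2}\le C(\epsilon^2+n^{-1/2})^{1/2}\le Cn^{-1/(2d)}.$$
Since $n^{1-d/2}\le n^{-1/(2d)}$ for $d\ge3$, summing in (A.2) proves Lemma 3.1. ∎

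#### A.2.2. Proof of Lemma A.2

Write $R=(R_j)_{j\ne i}$, let $\pi$ be its prior, and write $\xi=\mu(R)+z$. By Bayes' rule, we may regard $R$ as the truth and $R'$ as a posterior sample. The quantity $\|\mu(R)\|^2\le Cn$ does not depend on $R$, and
$$\langle\mu(R),\mu(R')\rangle=n\epsilon^2\operatorname{Tr}q+\frac{\lambda n}2\|q\|_{\mathrm F}^2-\frac{\lambda d(n-1)}{2n}.\tag{A.5}$$
Put $p_R(\xi)=e^{\langle\xi,\mu(R)\rangle-\|\mu(R)\|^2/2}$. Then $p=\int p_R\,d\pi(R)$ is the $\nu$-density of $\xi$.

*Step 1: large overlaps.* We claim that for each fixed $u_0>0$, the probability of $\|q\|_{\mathrm F}>u_0$ is exponentially small in $n$.

Let $\xi^\theta=\theta\mu(R)+z$. Its rotation comparisons among indices greater than $d$ form the model (2.2) on $n-O(1)$ poses, with parameter at most $\theta^2\lambda=\lambda_d$. By data processing, (Y1) and Lemma A.1, their relative entropy with respect to $\nu$ is $o(n)$. By the chain rule and convexity, the other coordinates add at most half the squared norm of their mean, which is $O(n\epsilon^2+1)=o(n)$. Since $p$ is a density, Gibbs' inequality gives
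$$\mathbb E\log p(\xi^\theta)\le\mathrm{KL}(\operatorname{law}(\xi^\theta)\|\nu)=o(n).$$

By (A.1), the conditional law of $\log p(\xi^\theta)$ given $R$ does not depend on $R$. This variable is a $C\sqrt n$-Lipschitz function of $z$. Hence, for fixed $a>0$, Gaussian concentration gives $p(\xi^\theta)\le e^{an}$ except with exponentially small probability. Also $\Pr(p(\xi)\le e^{-an})\le e^{-an}$.

If $\|q\|_{\mathrm F}>u_0$ and $n$ is large, (A.5) is at least $\lambda u_0^2n/4$. Moreover,
$$p_{R'}(\xi)=e^{-\eta\langle\mu(R),\mu(R')\rangle}\,p_{R'}(\xi^\theta).$$
So the posterior mass of such $R'$ is at most $e^{-\eta\lambda u_0^2n/4}\,p(\xi^\theta)/p(\xi)$. Taking $a=\eta\lambda u_0^2/12$ proves the claim.

*Step 2: small overlaps.* For a set $\mathcal B$ of matrices, let
$$\Lambda=\iint\mathbf 1\{q\in\mathcal B\}\,p_Rp_{R'}\,d\pi\,d\pi\le p^2.$$
Then $\Pr(q\in\mathcal B)=\int\Lambda/p\,d\nu\le\int\sqrt\Lambda\,d\nu$. By Cauchy–Schwarz,
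$$\Pr(q\in\mathcal B)^2\le\iint\mathbf 1\{q\in\mathcal B\}\,e^{\langle\mu(R),\mu(R')\rangle}\,d\pi\,d\pi.\tag{A.6}$$

Under $\pi\otimes\pi$, the matrices $U_j=R_j^\top R_j'$ are independent, and all but at most $d$ of them are uniform on $\mathrm{SO}(d)$. For those, $d\ge3$ implies that $\langle U_j,A\rangle$ has mean zero and variance $1/d$ when $\|A\|_{\mathrm F}=1$. Thus $\log\mathbb Ee^{s\langle U_j,A\rangle}\le s^2/(2d)+Cs^3$ for $0\le s\le d$. Chernoff's bound with $s=du$ gives
$$(\pi\otimes\pi)(\langle q,A\rangle\ge u)\le Ce^{-ndu^2/2+Cnu^3},\qquad0\le u\le1.$$
Fix $\lambda'\in(\lambda,d)$. A union bound over a sufficiently fine finite net of directions $A$ yields a constant $u_0>0$ with
$$(\pi\otimes\pi)(\|q\|_{\mathrm F}\ge u)\le Ce^{-\lambda'nu^2/2},\qquad0\le u\le u_0.\tag{A.7}$$

Let $u\ge C_0\epsilon^2$, where $C_0=4\sqrt d/(\lambda'-\lambda)$, and take $\mathcal B=\{u\le\|q\|_{\mathrm F}\le u_0\}$. On $\mathcal B$, (A.5) is at most $(\lambda+\lambda')n\|q\|_{\mathrm F}^2/4$. Divide $\mathcal B$ into the shells $k\le n\|q\|_{\mathrm F}^2-nu^2<k+1$. Then (A.6) and (A.7) give
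$$\Pr(q\in\mathcal B)^2\le C\sum_{k\ge0}e^{-(\lambda'-\lambda)(nu^2+k)/4}\le Ce^{-cnu^2}.$$
Integrating this tail, and using Step 1 together with $\|q\|_{\mathrm F}\le\sqrt d$, proves the lemma. ∎

### A.3. Proof of Lemma 3.2

#### A.3.1. Rigidity from $d+1$ Anchors

For $J\subseteq\{1,\dots,n\}$, let $\mathcal V_J$ be the space of vectors in $\mathbb R^n$ that are supported on $J$ and sum to zero. A *test vector* is a unit vector in some $\mathcal V_J$ with $|J|=d+2$.

Given $T\in\mathbb R^{d\times n}$, choose among its points a simplex of maximal volume in their affine hull. Pad its indices, if necessary, to a set $J_0$ of $d+1$ *anchors*. By Cramer's rule, each $t_j$ is an affine combination of the anchors with coefficients in $[-1,1]$. Let the columns of $V\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathcal V_{J_0}$.

**Lemma A.3.** *Suppose that $\big|\|T'v\|-\|Tv\|\big|\le\kappa$ for all test vectors $v$. Then there exist $Q\in\mathrm O(d)$ and $b\in\mathbb R^d$ such that*
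$$\|T'V-QTV\|\le C\kappa,\qquad\max_j\|t_j'-Qt_j-b\|\le C\kappa.$$
*Moreover, $\ell(T',T)\le C(\kappa+s_{\min}(TV))$.*

*Proof.* Let $A=TV$ and $B=T'V$. For the first inequality, a singular value decomposition of $A$ and a QR decomposition of $B$ reduce us to the following case: $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d\ge0$, and $B$ is upper triangular with nonnegative diagonal. Apply the hypothesis in the directions $e_k$ and $e_k\pm e_l$. The columns $b_k$ of $B$ then satisfy
$$\big|\|b_k\|-a_k\big|\le\kappa,\qquad|\langle b_k,b_l\rangle|\le2\kappa(a_k+\kappa)\quad(k<l).$$

We show by induction on $k$ that row $k$ of $B-A$ is $O(\kappa)$. The bounds on the earlier rows give $|B_{kk}-a_k|\le C'\kappa$ for some $C'\ge1$. Let $l>k$. If $a_k\le2C'\kappa$, then $|B_{kl}|\le a_l+\kappa=O(\kappa)$. Otherwise $B_{kk}\ge a_k/2$, and
$$B_{kk}B_{kl}=\langle b_k,b_l\rangle-\sum_{m<k}B_{mk}B_{ml}=O(\kappa a_k).$$
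Again $B_{kl}=O(\kappa)$, which proves the first inequality.

Fix $j_0\in J_0$. By the choice of anchors, $t_j-t_{j_0}=TVc_j$ with $\|c_j\|\le C$. The vector $v=e_j-e_{j_0}-Vc_j$ is a bounded multiple of a test vector, and $Tv=0$. Hence $\|T'v\|\le C\kappa$, and
$$t_j'-t_{j_0}'=T'Vc_j+O(\kappa)=Q(t_j-t_{j_0})+O(\kappa).$$
This is the second inequality.

If $\det Q=1$, the last claim is immediate. Otherwise choose a unit vector $u$ with $\|u^\top TV\|=s_{\min}(TV)$. Replacing $Q$ by $Q(I_d-2uu^\top)\in\mathrm{SO}(d)$ changes each $Q(t_j-t_{j_0})$ by at most $Cs_{\min}(TV)$. ∎

#### A.3.2. Estimating the Shape

Let $\delta=\sqrt{\log n/n}$. For $v\in\mathcal V_J$ and $i\notin J$, put $y_i(v)=\sum_{j\in J}v_js_{ij}$. Then $y_i(v)=R_i^*T^*v+Z_iv$, where the $Z_i$ are independent standard Gaussian maps from $\mathcal V_J$ to $\mathbb R^d$. For $|J|=d+2$ and unit $v\in\mathcal V_J$, define
$$N_J(v)=\operatorname{avg}_{i\notin J}\|y_i(v)\|^2-d.$$
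We have
$$N_J(v)-\|T^*v\|^2=2\big\langle T^*v,(\operatorname{avg}R_i^{*\top}Z_i)v\big\rangle+\big\langle v,(\operatorname{avg}Z_i^\top Z_i-dI)v\big\rangle.$$
Apply Bernstein's inequality to the entries of the two averaged matrices, in an orthonormal basis of $\mathcal V_J$. Take a union bound over the at most $n^{d+2}$ sets $J$. With probability at least $1-1/n$, the matrix $T=T^*$ then satisfies
$$\big|N_J(v)-\|Tv\|^2\big|\le C_1\delta(1+\|Tv\|)\quad\text{for all such }J,v.\tag{A.8}$$

Let $\tilde T$ be a measurably chosen solution of (A.8), or zero if there is none. On the above event, the numbers $a=\|T^*v\|$ and $a'=\|\tilde Tv\|$ satisfy
$$|a-a'|\,(a+a')\le C_1\delta(2+a+a').\tag{A.9}$$
Since also $|a-a'|\le a+a'$, we get $|a-a'|\le\kappa:=C\sqrt\delta$. Lemma A.3 gives $\ell^{\mathrm O}(\tilde T,T^*)\le C\sqrt\delta$.

#### A.3.3. Estimating the Handedness

Split the translation comparisons into two independent copies with noise variance $2$. Compute $\tilde T$ from the first copy, which only changes the constants above. Condition on that copy and on the success event of Section A.3.2.

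Apply Lemma A.3 with $T=\tilde T$ and $T'=T^*$. The anchors $J_0$ and the basis $V$ are then known and independent of the second copy. Put $\tilde A=\tilde TV$ and $A=T^*V$, so that $\|A-Q\tilde A\|\le C\kappa$.

For $i\notin J_0$, evaluate $y_i$ on the columns of $V$ using the second copy. This gives independent matrices $A_i=R_i^*A+\sqrt2Z_i$. Output
$$\hat T=\begin{cases}\tilde T&\text{if }\det\tilde A\cdot\sum_{i\notin J_0}\det A_i\ge0,\\F\tilde T&\text{otherwise.}\end{cases}$$
Both choices satisfy the bound on $\ell^{\mathrm O}$. Let $a_1\ge\dots\ge a_d$ be the singular values of $A$. Note that $\kappa=o(n^{-1/(2d)})$, because $d\ge3$.

If $a_d\le Kn^{-1/(2d)}$, then $s_{\min}(\tilde A)\le a_d+C\kappa$. The last claim of Lemma A.3, applied to $\tilde T$ and to $F\tilde T$, shows that both choices have error at most $CKn^{-1/(2d)}$.

Otherwise $a_d>\|A-Q\tilde A\|$ for large $n$, so $\det A$ and $\det Q\det\tilde A$ have the same sign. The output therefore has error at most $C\kappa$ whenever $\sum_i\det A_i$ has the sign of $\det A$. Multilinearity gives $\mathbb E\det A_i=\det A$. Hadamard's inequality in a singular basis of $A$ gives $\mathbb E(\det A_i)^2\le\prod_k(a_k^2+2d)$. By Chebyshev's inequality, the sign is wrong with probability at most
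$$\frac{(1+2d/a_d^2)^d}{n-d-1}\le C(n^{-1}+K^{-2d}).\qquad∎$$

### A.4. Proof of Lemma 3.3

*Calibrating weak rotation estimates.* We may assume $\sigma_1=(1-\eta)\sigma_*$, so that $\lambda>\lambda_d$ is fixed. Choose $\lambda_1\in(\lambda_d,\lambda)$ for which the last claim of Lemma A.1 holds, and put $\lambda_2=\lambda-\lambda_1$. Split $S$ into independent copies $S^{(1)},S^{(2)}$ with noise variances $2n/\lambda_1$ and $2n/\lambda_2$.

Draw $\tilde R$ from the posterior given $S^{(1)}$ under the uniform prior. By the symmetry $X_{ij}\mapsto g_iX_{ij}g_j^\top$ with $g_i\in\mathrm{SO}(d)$, the law of $H=\frac1n\sum_i\tilde R_i^\top R_i^*$ is the same for every ground truth. Hence $HH^\top\to\alpha^2I_d$ in probability, uniformly over ground truths.

Define $S_{ii}^{(2)}$ as $I_d$ plus fresh noise of variance $2n/\lambda_2$. Given $\tilde R$, the matrices
$$\Gamma_i=\frac1n\sum_jS_{ij}^{(2)}\tilde R_j=R_i^*H^\top+\sqrt{2/\lambda_2}\,Z_i$$
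are independent. Let $\hat\Sigma$ be the symmetric part of $\frac1n\sum_i\tilde R_i^\top\Gamma_i$. With probability $1-o(1)$, the following three statements hold:

- $s_{\min}(H)\ge\alpha/2$;
- $\hat\Sigma=HH^\top+O(\delta)$, by a Gaussian tail bound;
- $\sum_i\det\Gamma_i$ has the sign of $\det H$, by Chebyshev's inequality as in Section A.3.3.

Put $E=I_d$ if that sum is positive and $E=F$ otherwise. Let $B_i=\tilde R_i\hat\Sigma^{-1/2}E$. On the above event, $\|B_i\|\le C$ and
$$\frac1n\sum_iB_i^\top R_i^*=Q_0+O(\delta),\qquad Q_0=E(HH^\top)^{-1/2}H\in\mathrm{SO}(d).$$

*Estimating the translations.* The $B_i$ are independent of the translation noise. Gaussian tail bounds and a union bound over $J$ show that, with probability $1-o(1)$, the matrix $T=T_0:=Q_0T^*$ satisfies (A.8) and
$$\Big\|\frac1n\sum_{i\notin J}B_i^\top y_i(v)-Tv\Big\|\le C_2\delta(1+\|Tv\|)\tag{A.10}$$
for all $|J|=d+2$ and unit $v\in\mathcal V_J$. Let $\hat T$ be a measurably chosen solution of (A.8) and (A.10). If any step is undefined, output zero.

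For a test vector $v$, put $a=\|T_0v\|$ and $a'=\|\hat Tv\|$. By (A.10),
$$\|\hat Tv-T_0v\|\le C_2\delta(2+a+a').\tag{A.11}$$
Use (A.11) when $a+a'\le1$ and (A.9) otherwise. In both cases $|a-a'|\le C\delta$. So Lemma A.3 applies with $T=T_0$, $T'=\hat T$ and $\kappa=C\delta$.

If $\det Q=1$ or $T_0V$ is singular, that lemma gives $\ell(\hat T,T^*)\le C\delta$. Otherwise choose a unit vector $u$ with $Qu=-u$. Choose also a unit $v\in\mathcal V_{J_0}$ with $T_0v=au$, where $a\ge s_{\min}(T_0V)$. Then $\hat Tv=-au+O(\delta)$, and (A.11) gives $2a\le C\delta(1+a)$. Hence $s_{\min}(T_0V)\le C\delta$, and the last claim of Lemma A.3 completes the upper bound.

*Lower bound.* Take all rotations equal to $I_d$, and let $\epsilon=\min\{M,\delta/2\}$. For $j\le n$, let $T^{(j)}$ be the centered version of the configuration with $t_j=\epsilon e_1$ and all other points at zero.

Let $j\ne k$. The distance from point $j$ to any third point is $\epsilon$ in $T^{(j)}$ and zero in $T^{(k)}$. Thus $\ell(T^{(j)},T^{(k)})\ge\epsilon/2$. The relative entropy between the two data laws is $2n\epsilon^2\le\frac12\log n$. By Fano's inequality, every guess of a uniformly chosen $j$ fails with probability at least $\frac12-\frac{\log2}{\log n}$, which exceeds $\frac13$ for large $n$. Therefore $r_n\ge\epsilon/4$. ∎

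### A.5. Proof of Theorem 3.2

We use a reflection coupling. The hitting time in the next proof is that of a Wishart process, whose law is studied in [15]. We derive the case we need directly.

**Lemma A.4.** *Let $k\ge2$ and $a>0$, and let $U_\pm$ be uniform on $\{U\in\mathrm O(k):\det U=\pm1\}$. The laws of $aU_++Z$ and $aU_-+Z$ have total variation distance at most $\Pr(\chi_k^2\le a^2)$.*

*Proof.* Let $Z_t$ be an independent matrix Brownian motion, and let $\tau$ be the first time that $aI_k+Z_t$ is singular. The process $U_\pm(aI_k+Z_t)$ is a Brownian motion started at $aU_\pm$.

A singular matrix is fixed under left multiplication by some reflection. Hence, given $(\tau,Z_\tau)$, the two processes have the same law at time $\tau$. By the strong Markov property, their time-one laws restricted to $\{\tau\le1\}$ agree. The distance is therefore at most $\Pr(\tau>1)$.

The two processes have opposite determinants, so this agreement also gives $\mathbb E[\operatorname{sign}\det(aI_k+Z_1);\tau\le1]=0$. Thus
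$$\Pr(\tau>1)=\mathbb E\operatorname{sign}\det(aI_k+Z).$$

This sign is the winding number about the origin of $h(u)=au+Zu$ on the unit sphere. By Kronecker's formula, it is the average over $u$ of
$$\det[h(u),\partial_{u_1}h,\dots,\partial_{u_{k-1}}h]\,/\,\|h(u)\|^k,$$
where $(u,u_1,\dots,u_{k-1})$ is a positively oriented orthonormal basis. The vectors $Zu,Zu_1,\dots,Zu_{k-1}$ are independent standard Gaussians. Since $\mathbb E\|au+z\|^{1-k}<\infty$, Fubini's theorem applies.

By multilinearity, the expected integrand is unchanged when $h$ is replaced by $u\mapsto au+z$. That map has winding number $\mathbf 1\{\|z\|<a\}$ almost surely, which proves the lemma. ∎

Now use the mirror pair with $\epsilon^2=\eta(d-1)$, so that $\epsilon\le M$. The reduction to the laws $P_D$ in Section A.2.1 holds for every $\lambda$ and $d$.

Let $D$ and $D'$ differ only at $i$, and reveal all $R_j$ with $j\ne i$. A sufficient statistic for $R_i$ is then $aR_i+Z$, where
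$$a^2=\epsilon^2+\lambda(n-1)/n\le(1-\eta)(d-1).$$
Apply Lemma A.4 with $k=d$ if $i>d$. If $i\le d$, apply it with $k=d-1$ to the block acting on $e_i^\perp$, which is the only block that depends on $R_i$. The standard chi-square lower tail bound gives
$$\mathrm{TV}(P_D,P_{D'})\le\Pr\big(\chi^2_{d-1}\le(1-\eta)(d-1)\big)\le e^{-\eta^2(d-1)/4}\le\frac1{4n}.$$
Changing the $n$ signs one at a time yields $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$. By (2.3),
$$r_n\ge\tfrac12\sqrt{\eta(d-1)/d}\ge\sqrt\eta/3.\qquad∎$$
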